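# Accuracy and takeover time of repeated local selection in cost-reference particle filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local selection is a parallel substitute for resampling in cost-reference particle filtering (CRPF): the particles sit on a ring, and each processor chooses between its own particle and that of its predecessor. We ask how well this rule optimizes a fixed cost when it is iterated without propagation. The gap of a particle is the deficit of its log-weight from the optimum. We assume that the initial gaps are i.i.d. and bounded, with a density of order $x^{\alpha-1}$ near zero. After $t$ rounds with $M$ particles, a typical gap is then

$$\max\{t^{-1/2},\,t^{-1/(1+\alpha)},\,M^{-1},\,M^{-1/\alpha}\}^{1+o(1)}.$$

One particle takes over the ring after $M^{\min\{2,\,1+1/\alpha\}+o(1)}$ rounds, and global multinomial selection does not improve on the exponent of its gap. The winner is the best initial particle with probability bounded away from zero if and only if $\alpha>1$. For a smooth cost with a unique nondegenerate interior minimizer, this condition means that the dimension is at least three.

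*Keywords:* Particle filtering; Local selection; Stochastic optimization; Takeover time; Biased voter model

## 1. Introduction

Particle methods for estimation and optimization alternate between moving candidate solutions and selecting among them. The moves are easy to run in parallel, whereas multinomial selection requires all the weights at once [1]. In CRPF, where a user-defined cost replaces the likelihood, Míguez, Bugallo and Djurić [2] proposed selecting within small neighborhoods. Míguez [3] reduced these neighborhoods to consecutive pairs on a ring and studied whether one round can increase the mean risk.

A one-round criterion does not say how much progress is made over many rounds. The first round already creates runs of identical particles, inside which there is nothing to select. Later progress happens only at the ends of these runs, and it depends on which particles have survived to meet there. This suggests a basic question: *how good are the particles that repeated local selection keeps, and how long does it take to find them?*

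Related results come from three areas.

- For weighted particle filters, limited communication has been studied through asymptotic variance and stability [4,5].
- In evolutionary computation, the takeover time [6] has been computed on rings [7] and modeled for cellular algorithms [8], starting from one distinguished best individual.
- In population genetics, the pairwise rule of [3] is the one-dimensional Wright–Fisher model of Otwinowski and Boettcher [9] and Otwinowski and Krug [10], who studied it under recurrent mutation by simulation and scaling arguments. The two-type case reduces to gambler's ruin [11], and its fixation probability is insensitive to spatial structure [12]. Neutral one-dimensional voter models coarsen on the scale $\sqrt t$ [13].

To our knowledge, no rate is known when every particle has its own random cost. The best weights are then arbitrarily close to one another, and the dynamics is not monotone: improving the worse of two parents makes it more likely to be chosen.

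In this paper we determine the exponents for a fixed cost, no propagation, and i.i.d. bounded gaps with a power-law density near zero. Section 2 gives the model. Section 3 states the results and compares local with global selection. Section 4 applies them to smooth costs, and Section 5 concludes. The proofs are in the appendices.

## 2. Repeated local selection

### 2.1. Problem statement

Consider $M$ particles with fixed risks $R_j\ge R_{\min}$ and a fixed, positive, nonincreasing generating function $\mu$. The *gap* of particle $j$ is

$$g_j=\log\frac{\mu(R_{\min})}{\mu(R_j)}.$$

For $\mu(R)=e^{-R}$, this is the excess risk. Throughout the paper we make two assumptions.

- **(R1)** The gaps are i.i.d., with a density $\varphi$ supported in a bounded interval $[0,K]$.
- **(R2)** For some $\alpha>0$, the ratio $\varphi(x)/x^{\alpha-1}$ is bounded above and away from zero for small $x>0$.

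We write $\nu(h)=P(g_j\le h)$, so that $\nu(h)\asymp h^\alpha$ for $h\le1$. The law of $g_j$ given $g_j\le\epsilon$ is denoted by $\nu_\epsilon$.

### 2.2. Algorithm

The processors, or *sites*, form the ring $\mathbb Z_M$. We allow $M=\infty$, meaning $\mathbb Z$. Let $A_t(i)$ be the original index, or *label*, of the particle held by site $i$ after $t$ rounds, and let $X_t(i)=g_{A_t(i)}$. Put $\sigma(x)=1/(1+e^{-x})$ and $\nabla X(i)=X(i)-X(i-1)$. With independent uniform variables $U_t(i)$ on $[0,1]$, set $A_0(i)=i$ and

$$A_{t+1}(i)=\begin{cases}A_t(i-1),&U_{t+1}(i)\le\sigma(\nabla X_t(i)),\\ A_t(i),&\text{otherwise.}\end{cases}\tag{1}$$

Each site thus copies one of its two *parents*, $i-1$ or $i$, with probability proportional to $\mu$. This is Table 6 of [3] with one offspring per particle.

For finite $M$, the *takeover time* $\tau_M$ is the first time at which all sites hold the same label. That label is the *winner*, and $X_\infty(0)$ is its gap. We write $q_M$ for the probability that the winner has the smallest initial gap.

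## 3. Convergence of local selection

### 3.1. Main results

Define

$$\beta_*=\min\Big\{\frac12,\frac1{1+\alpha}\Big\},\qquad \gamma=\frac{\beta_*}{1-\beta_*}=\min\Big\{1,\frac1\alpha\Big\},\qquad r=\max\{t^{-\beta_*},M^{-\gamma}\}.$$

Either $t$ or $M$, but not both, may be infinite.

**Theorem 1.** *Assume (R1)–(R2). As $\min\{t,M\}\to\infty$,*

$$\frac{\log X_t(0)}{\log r}\to1\ \text{ in probability},\qquad E[X_t(0)]=r^{1+o(1)}.$$

The proof is given in Appendix B. The next two results, proved in Appendices C and D, describe the end of the process.

**Theorem 2.** *Assume (R1)–(R2). As $M\to\infty$, $\log\tau_M/\log M\to\min\{2,1+1/\alpha\}$ in probability.*

**Theorem 3.** *Assume (R1)–(R2). If $\alpha>1$, then $\liminf_{M\to\infty} q_M>0$. If $\alpha\le1$, then $q_M\to0$ and $q_M=M^{\alpha-1+o(1)}$.*

### 3.2. Comparison with global selection

In global selection, every site independently copies one of all $M$ particles, with probability proportional to $\mu$. In its infinite-population version, the gap density after $t$ rounds is proportional to $e^{-tx}\varphi(x)$, which has mean of order $1/t$. Local selection is therefore much slower. Its final accuracy, however, is as good on the scale of exponents.

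**Proposition 1.** *Assume (R1)–(R2) and let $\eta>0$. With probability tending to one as $M\to\infty$, the winner of global selection has gap at least $M^{-\gamma-\eta}$.*

Appendix E contains the proof. By Theorem 1, the winner of local selection has gap $M^{-\gamma+o(1)}$.

### 3.3. Origin of the exponents

Heuristically, an advantage $x$ moves the end of a run by about $xt$ sites in $t$ rounds. The best of $xt$ particles has gap about $(xt)^{-1/\alpha}$, and equating this with $x$ gives $x=t^{-1/(1+\alpha)}$. Ben-Naim, Krapivsky and Redner [14] used this extreme-value argument for clustering in traffic. In addition, advantages below $t^{-1/2}$ are hidden by the randomness of selection.

The main work is to show that competition among many nearly optimal particles causes no further slowdown. We prove that a decay exponent $\beta<1/2$ can always be replaced by

$$\Phi(\beta)=\frac1{2+(1+\alpha)(1-2\beta)}.\tag{2}$$

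The fixed points of $\Phi$ are $1/2$ and $1/(1+\alpha)$, and its iterates from zero converge to the smaller one.

## 4. Application example: A smooth cost

Let $f$ be a smooth cost on a compact box in $\mathbb R^d$, whose critical points form a null set. Suppose that its global minimizer is unique and interior, with a positive definite Hessian. Draw the particles independently and uniformly, use $f$ as the risk, and take $\mu(R)=e^{-R}$. By the Morse lemma, (R1)–(R2) hold with $\alpha=d/2$. Table 1 lists the consequences.

**Table 1.** Repeated local selection for a smooth cost. Powers hold up to $o(1)$ in the exponent.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Excess cost after $t$ rounds, $M=\infty$ | $t^{-1/2}$ | $t^{-1/2}$ | $t^{-2/(d+2)}$ |
| Excess cost of the winner | $M^{-1}$ | $M^{-1}$ | $M^{-2/d}$ |
| Takeover time | $M^2$ | $M^2$ | $M^{1+2/d}$ |
| Probability that the best particle wins | $M^{-1/2}$ | tends to $0$, as $M^{-o(1)}$ | bounded away from $0$ |

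Theorem 1 also gives a rule for sizing the ring. With a budget of $t$ rounds, $M\approx t^{1-\beta_*}$ particles attain the best possible exponent for the typical excess cost, and a larger ring does not improve it.

## 5. Conclusions

For a fixed cost and under (R1)–(R2), we have found the exponents of the accuracy and the takeover time of local selection. Restricting communication to one neighbor costs time, but it does not worsen the exponent of the final accuracy. The best particle keeps a nonvanishing chance of winning exactly when $\alpha>1$.

We have not determined the subpolynomial corrections. Propagation noise, time-varying costs and population-dependent generating functions, such as Eq. (32) of [3], are not covered.

## Appendix A. Auxiliary results

Constants $c,C>0$ may change from line to line. Implied constants in exponents $O(\eta)$ depend only on $\alpha$.

A probability is *negligible* if it is $O(t^{-k})$ for every $k$. An event whose complement is negligible holds *with overwhelming probability* (w.o.p.). In such statements, sites and labels range over sets of size polynomial in $t$, so union bounds over them are allowed. Since $A_t(i)$ depends only on sites $i-t,\dots,i$, an event on $\mathbb Z$ involving polynomially many consecutive sites and rounds can be evaluated on a ring of polynomial size.

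On $\mathbb Z$, the map $A_t$ is nondecreasing. Let $B_j(t)=\min\{i:A_t(i)\ge j\}$. Then

$$B_j(t+1)=B_j(t)+\mathbf 1\{U_{t+1}(B_j(t))\le\sigma(\nabla X_t(B_j(t)))\}.\tag{A.1}$$

For a ring, we define $B_j$ by extending the gaps and uniforms periodically. Label $j$ occupies an arc of *size* $N_j=B_{j+1}-B_j$, and it is *alive* if $N_j>0$. While it is alive and has not taken over, its two ends move independently. If its neighboring labels have gaps $x$ and $x'$, the drift of $N_j$ is

$$\sigma(x-g_j)+\sigma(x'-g_j)-1.\tag{A.2}$$

A *contest* is a choice between parents with different labels. Each label takes part in at most two contests per round.

### A.1. Comparison of initial conditions

Superscripts indicate the initial gap vector. All systems in this subsection use the same uniforms.

**Lemma 1.** *Suppose that $g$ and $y$ agree outside a set $J$, that $g_j\le h$ on $J$, and that $y_j\ge h$ for all $j$. Then $A^g_t(i)\notin J$ implies $A^y_t(i)=A^g_t(i)$.*

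*Proof.* Use induction on $t$. Suppose that site $i$ of system $g$ copies a parent whose label is outside $J$. That parent has the same label and gap in system $y$. The other parent either also has the same label and gap in both systems, or has gap at most $h$ in system $g$ and at least $h$ in system $y$. Raising the gap of the rejected parent does not change the outcome of (1). ∎

**Lemma 2.** *For $0<h<\epsilon$,*

$$P(X_t(i)\le h)\ge\frac{\nu(h)}{\nu(\epsilon)}\,P(X_t(i)\le\epsilon).$$

*Proof.* We may assume $\nu(\epsilon)>\nu(h)$. Let $z_j$ be independent gaps conditioned to lie in $(h,\epsilon]$, and let $J=\{j:g_j\le h\}$. Obtain $y$ from $g$ by substituting $z_j$ for $g_j$ for every $j\in J$. Obtain $g^j$ by making this substitution only at $j$. Put

$$E_j=\{j\in J,\ A^{g^j}_t(i)=j\}.$$

Lemma 1, applied to $g^j$, $y$ and $J\setminus\{j\}$, shows that $A^y_t(i)=j$ on $E_j$. The events $E_j$ are therefore disjoint. Lemma 1, applied to $g$, $y$ and $J$, then shows that $A^g_t(i)\in J$ on each $E_j$. Hence

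$$P(X_t(i)\le h)\ge\sum_jP(E_j)=\frac{\nu(h)}{\nu(\epsilon)-\nu(h)}\,P(h<X_t(i)\le\epsilon),$$

which rearranges to the claim. ∎

### A.2. Small gaps cannot be distinguished

The next proof uses the usual second-order expansion of a log-likelihood.

**Lemma 3.** *Let $M$ be at most polynomial in $t$, let $\epsilon=t^{-1/2-\eta}$ with $\eta>0$ fixed, and put $J=\{j:g_j\le\epsilon\}$. Let $S\subset J$ be determined by $J$ and the history $(A_s)_{s\le t}$. For every $m$ and every Borel set $E\subset[0,\epsilon]^m$,*

$$P(|S|=m,\ g_S\in E)\le e^{2mt^{-\eta/2}}\,\nu_\epsilon^{\otimes m}(E)+\text{negligible}.$$

*Proof.* Given the gaps, the probability of a history is

$$\mathcal L(g)=\prod_{\text{contests}}\sigma(g_{\text{rejected}}-g_{\text{chosen}}).$$

At the true gaps, $\partial_j\log\mathcal L$ is a sum of at most $2t$ martingale differences bounded by one. By Azuma's inequality, the event $\Gamma$ that $|\partial_j\log\mathcal L(g)|\le t^{1/2+\eta/2}$ for all $j$ holds w.o.p.

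Change the $m$ coordinates in $S$ arbitrarily within $[0,\epsilon]$, obtaining $g'$. At most $2tm$ factors change, each in its argument by at most $2\epsilon$. Since $|(\log\sigma)''|\le1/4$, on $\Gamma$ we have

$$\log\mathcal L(g')-\log\mathcal L(g)\ge-m\epsilon t^{1/2+\eta/2}-tm\epsilon^2\ge-2mt^{-\eta/2}.$$

Condition on $J$, the history and the gaps outside $S$. The density of $g_S$ with respect to $\nu_\epsilon^{\otimes m}$ is $\mathcal L/\int\mathcal L\,d\nu_\epsilon^{\otimes m}$. By the last display, this is at most $e^{2mt^{-\eta/2}}$ on $\Gamma$. ∎

### A.3. Number of living labels

**Lemma 4.** *Let $M<\infty$. For any gaps in $[0,K]$, starting from any reachable configuration, the expected time until at most $k\ge1$ labels are alive is at most $C(M/k)^2$.*

*Proof.* By summing over dyadic multiples of $k$, it suffices to start with at most $2k$ labels. Divide the life of each label into epochs during which its two neighbors do not change. Each death starts at most two epochs, so there are at most $6k$ in total.

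Within an epoch, the size of the label is a random walk, killed at zero, with steps $\pm1$ of probabilities $p_\pm\ge\sigma(-K)^2$. Put $\rho=p_-/p_+$. Starting from $z\ge1$, this walk never returns to $z$ with probability

$$\frac{p_-\,\rho^{z-1}}{1+\rho+\dots+\rho^{z-1}}+(p_+-p_-)_+\ge\frac cz.$$

The inequality follows from the first term if $\rho\ge1-1/(2z)$, and from the second otherwise. Thus each epoch spends an expected time of at most $C\ell^2$ at sizes in $[1,\ell]$.

Take $\ell=2M/k$. While more than $k$ labels are alive, at least $k/2$ of them have size at most $\ell$. This situation therefore lasts an expected time of at most $6kC\ell^2/(k/2)$. ∎

Markov's inequality and restarting give

$$P(\tau_M>nCM^2)\le2^{-n},\qquad n=1,2,\dots\tag{A.3}$$

The expected number of labels alive at time $t$ is at most $1+\sum_{k\ge1}\min\{1,CM^2/(k^2t)\}\le1+CM/\sqrt t$. Dividing by $M$ and letting $M\to\infty$, we obtain on $\mathbb Z$

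$$P(N_0(t)>0)\le C/\sqrt t.\tag{A.4}$$

### A.4. Barriers

Here $M=\infty$, and $\mathcal F_s$ is generated by the gaps and the first $s$ rounds. The following estimate is a multitype version of the exponential martingale of gambler's ruin.

Call an $\mathcal F_s$-measurable, finitely supported function $Y:\mathbb Z\to\mathbb R$ *admissible* if, for every $i$, $|\nabla Y(i)|\le1$ and $\nabla Y(i)$ lies between $0$ and $\nabla X_s(i)$. Let $Y'(i)$ be the value of $Y$ at the parent that site $i$ copies in round $s+1$.

**Lemma 5.** *If $Y$ is admissible, then*

$$E\Big[\exp\Big(\sum_iY'(i)-\sum_iY(i)\Big)\,\Big|\,\mathcal F_s\Big]\le\exp\Big(-\frac1{24}\sum_i\nabla Y(i)^2\Big).$$

*Proof.* The exponent on the left is the sum of the conditionally independent variables $Y'(i)-\frac12(Y(i-1)+Y(i))$. The $i$th has range $|\nabla Y(i)|$ and mean

$$-\tfrac12\nabla Y(i)\tanh(\nabla X_s(i)/2)\le-\tfrac16\nabla Y(i)^2.$$

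Apply Hoeffding's lemma and use $1/6-1/8=1/24$. ∎

Fix $0<h\le1$ with $\nu(h)<1$. *Cut $a$* separates the labels smaller than $a$ from the rest. It is *sealed* at time $s$ if at least one of the adjacent sites, $B_a(s)-1$ and $B_a(s)$, has gap less than $h$.

**Lemma 6.** *Let $I$ be a finite set of labels with gaps at most $h/2$ and total size $L$ at time $s$, and let $T\ge s$. With conditional probability at least $1-e^{-hL/2}$, some cut $a\in I$ is sealed throughout $[s,T]$.*

*Proof.* Let $I_u$ be the set of cuts in $I$ that are sealed throughout $[s,u]$. Let $V_u(a,i)$ be the largest gap among the living labels between cut $a$ and $A_u(i)$, including $A_u(i)$. Define

$$\hat X_u(i)=\min\Big\{h,\ \min_{a\in I_u}V_u(a,i)\Big\},\qquad Y_u=\hat X_u-h.$$

Almost surely, on each side of $I$ there is a run of more than $T$ consecutive labels with gaps at least $h$. These runs confine the supports of all $Y_u$, $u\le T$, to a finite $\mathcal F_0$-measurable set.

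To check admissibility, let $i,i'$ be adjacent sites with $\hat X_u(i)>\hat X_u(i')$. For some $a\in I_u$, we have $\hat X_u(i')=V_u(a,i')\ge X_u(i')$. Moreover,

$$\hat X_u(i)\le V_u(a,i)\le\max\{V_u(a,i'),X_u(i)\}.$$

This forces $\hat X_u(i)\le X_u(i)$. Hence $0<\hat X_u(i)-\hat X_u(i')\le X_u(i)-X_u(i')$, as required.

The death of a label can only lower the maxima that define $V$. Also, a cut that is unsealed at time $u+1$ has $V_{u+1}(a,\cdot)\ge h$, so removing it changes nothing. Thus $Y_{u+1}\le Y_u'$, and $\exp\sum_iY_u(i)$ is a supermartingale by Lemma 5.

On the arc of a living label $a\in I$, we have $V_s(a,i)=g_a\le h/2$. The supermartingale therefore starts at a value of at most $e^{-hL/2}$. It equals one at time $T$ if $I_T$ is empty, and Markov's inequality concludes the proof. ∎

**Lemma 7.** *Suppose that at time $s$ the labels in $[a,b)$ occupy at most $L$ sites, and that at most $k$ of the living ones have gaps below $2h$. Let $v>0$ and*

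$$n\ge24(k+1)(Lh+v)/h^2.$$

*With conditional probability at least $1-e^{-v}$, either one of the cuts $a,b$ is unsealed at some time in $[s,s+n]$, or every label in $[a,b)$ with gap at least $2h$ is dead at time $s+n$.*

*Proof.* Put

$$Y_u(i)=\min\{(X_u(i)-h)_+,\,h\}\,\mathbf 1\{a\le A_u(i)<b\},$$

so that $Y_{u+1}=Y'_u$. While both cuts are sealed, $Y_u$ is admissible. This is clear away from the cuts. At a cut, a positive inner value means that the inner gap exceeds $h$, so the outer gap is below $h$.

Suppose that a label in $[a,b)$ with gap at least $2h$ is alive. To the right of the last site where $Y_u=h$, the function falls to zero in at most $k+1$ nonzero jumps. By Cauchy–Schwarz, $\sum_i\nabla Y_u(i)^2\ge h^2/(k+1)$. Consequently,

$$\exp\Big(\sum_iY_u(i)+\frac{(u-s)h^2}{24(k+1)}\Big)$$

is a supermartingale when stopped as soon as a cut is unsealed or no such label remains. It starts at a value of at most $e^{Lh}$. If it has not been stopped by time $s+n$, it is then at least $e^{Lh+v}$. ∎

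## Appendix B. Proof of Theorem 1

Let $\mathcal P(\beta)$ be the following statement: on $\mathbb Z$, for every $\eta>0$, $X_t(0)\le t^{-\beta+\eta}$ w.o.p. Since the gaps are bounded, $\mathcal P(0)$ holds.

### B.1. Range of dependence

Fix a small $\eta>0$. Put $D=\lceil t^{1-\beta+\eta}\rceil$, and let $\epsilon_s=K$ for $s<\sqrt t$ and $\epsilon_s=s^{-\beta+\eta/2}$ otherwise. The *strip about $z$* is the set of $(s,i)$ with $s\le t$ and $|i-z-s/2|\le3D$. Its *data* are its initial gaps and its uniforms.

**Lemma 8.** *Assume $\mathcal P(\beta)$, with $0\le\beta\le1/2$.*

*(a) Uniformly in $7D\le M\le\infty$, w.o.p., for all $s\le t$,*

$$X_s(i)\le\epsilon_s,\qquad|B_j(s)-j-s/2|\le D/2,\qquad|A_s(i)-i+s/2|\le D.$$

*(b) Two systems on $\mathbb Z$, each with the law of Section 2 and with the same data in the strip about $z$, w.o.p. have the same label at site $z+\lfloor s/2\rfloor$ for all $s\le t$.*

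*Proof.* On $\mathbb Z$, the gap bound follows from $\mathcal P(\beta)$. Starting from $j$, define two walks by

$$\omega^\pm_{s+1}=\omega^\pm_s+\mathbf 1\{U_{s+1}(\omega_s^\pm)\le\sigma(\pm\epsilon_s)\}.$$

Each has independent increments. Since $\sum_{s<t}\epsilon_s=o(D)$ and $D\ge t^{1/2+\eta}$, both stay within $D/2$ of $j+s/2$ w.o.p. When the gap bound holds, (A.1) and induction give $\omega^-_s\le B_j(s)\le\omega^+_s$. This proves the second inequality in (a) on $\mathbb Z$, and the third follows from it.

For (b), start $\omega^+$ at $z-2D$ and $\omega^-$ at $z+2D$. W.o.p. both walks remain in the strip, on opposite sides of its center. If both systems obey the gap bound before time $s$, then they agree on $[\omega^+_s,\omega^-_s)$ at time $s$. Indeed, in the induction step, a site of the new interval has a parent outside the old interval in only two cases:

- It is $\omega_s^+$ and that walk stays. Its uniform then exceeds $\sigma(\epsilon_s)$, so both systems copy the right parent.
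- It is $\omega_s^-$ and that walk moves. Its uniform is then at most $\sigma(-\epsilon_s)$, so both systems copy the left parent.

In either case, the copied parent lies in the old interval. This proves (b).

It remains to prove the gap bound on rings, where we may assume that $M$ is polynomial in $t$. For each $z$, build a system on $\mathbb Z$ from the ring's data in the strip about $z$ and independent data elsewhere. It has the correct law because $M\ge7D$. W.o.p. all these systems obey the gap bound and all their walks behave as above.

If the ring obeys the gap bound before time $s$, it agrees at time $s$ with the system built for $z$ at site $z+\lfloor s/2\rfloor$, for every $z$. It therefore obeys the bound at time $s$ as well. The other two inequalities follow as on $\mathbb Z$. ∎

### B.2. Improvement of the exponent

**Lemma 9.** *If $0\le\beta<1/2$, then $\mathcal P(\beta)$ implies $\mathcal P(\Phi(\beta))$.*

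*Proof.* Fix a small $\eta>0$ and set

$$\theta=1+(1+\alpha)(\tfrac12-\beta),\qquad h=\tfrac12t^{-1/2-\eta},\qquad m=\lceil t^{4\eta}\rceil.$$

Let $t^{\theta+C_1\eta}\le T\le t^{\theta+1}$, where $C_1$ is a large constant depending only on $\alpha$. Call a label *good* if it is alive at time $t$ and has gap at most $2h$.

*Step 1: good labels are not far apart.* By $\mathcal P(\beta)$ and Lemma 2,

$$P(X_t(i)\le2h)\ge p:=c\,t^{-\alpha(1/2-\beta+2\eta)}.$$

Take $n=\lceil t^\eta/p\rceil$ strips whose centers are $7D$ apart. For each strip, keep its data and resample everything else independently. The resulting $n$ systems are independent. Except with probability $(1-p)^n$, one of them has gap at most $2h$ at the center of its strip at time $t$.

By Lemma 8(b), the original system w.o.p. has the same label there. By Lemma 8(a), that label originates in the strip. Thus, w.o.p., every $W$ consecutive labels include a good one, where

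$$W=7Dn\le t^{\theta-1/2+O(\eta)}.\tag{B.1}$$

*Step 2: any $m$ successive good labels span a sealed cut.* Apply Lemma 3 with $\epsilon=2h$ to the first $m$ good labels to the right of a given label. Since $\nu(h/2)/\nu(2h)$ is bounded away from zero, a binomial tail bound shows that w.o.p. at least $cm$ of them have gaps at most $h/2$.

We next bound their sizes. While a label with gap at most $2h$ is alive, (A.1) shows that the increments of its size dominate i.i.d. variables of the form

$$\mathbf 1\{U\le\sigma(-2h)\}-\mathbf 1\{U'\le\sigma(2h)\},$$

with $U,U'$ independent uniforms. We extend this sequence independently after the label dies. Its terms have mean at least $-h$ and variance bounded away from zero.

Put $\ell=\lfloor t^{1-\eta}\rfloor$, so that $\ell h\le\sqrt\ell$. By the Berry–Esseen theorem, the sum over a block of $\ell$ rounds exceeds $\sqrt\ell$ with probability bounded away from zero. There are about $t^\eta$ independent blocks before time $t$. Hence, w.o.p., every good label has size at least $\sqrt\ell$ at a fixed positive fraction of the times $\ell,2\ell,\dots\le t$.

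Averaging over these times, we find one at which our labels with gaps at most $h/2$ have total size at least $cm\sqrt\ell\ge t^\eta/h$.

Now apply Lemma 6 to every time $s\le t$ and every interval of labels, taking $I$ to be the labels in that interval with gaps at most $h/2$. Whenever their total size is at least $t^\eta/h$, the failure probability is at most $e^{-t^\eta/2}$. A union bound shows that, w.o.p., the interval spanned by any $m$ successive good labels contains a cut that is sealed throughout $[t,T]$.

*Step 3: labels with larger gaps die.* Take any label $j\in[-T,0]$, and apply Step 2 to the $m$ nearest good labels on each side of it. This gives cuts $a<j<b$, sealed throughout $[t,T]$, with at most $2m+1$ good labels in $[a,b)$. By Step 1 and Lemma 8(a), the labels in $[a,b)$ occupy at most $2mW+D\le3mW$ sites at time $t$.

Apply Lemma 7, with a union bound over all pairs $(a,b)$, using $k=2m+1$, $L=3mW$ and $v=t^\eta$. By (B.1), the number of rounds it requires is at most

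$$t^{O(\eta)}(W/h+h^{-2})\le t^{\theta+O(\eta)}.$$

This is at most $T-t$ when $C_1$ is large enough. Thus, w.o.p., no label in $[-T,0]$ with gap at least $2h$ is alive at time $T$. Since $A_T(0)\in[-T,0]$, we obtain $X_T(0)\le t^{-1/2}$.

Given a large $T$, choose $t=\lfloor T^{1/(\theta+C_1\eta)}\rfloor$. As $\eta$ is arbitrary, $\mathcal P(1/(2\theta))$ follows, and $1/(2\theta)=\Phi(\beta)$. ∎

The map $\Phi$ is increasing on $[0,1/2]$ and satisfies

$$\Phi(\beta)-\beta=(1-2\beta)\,(1-(1+\alpha)\beta)\,\Phi(\beta).$$

Its iterates from zero therefore increase to $\beta_*$. Hence $\mathcal P(\beta_*)$ holds. From now on, Lemma 8 is used with $\beta=\beta_*$.

### B.3. Upper and lower bounds

*Upper bound.* Let $s=\min\{t,\lfloor M^{1/(1-\beta_*+2\eta)}\rfloor\}$. Lemma 8(a) applies with horizon $s$ and gives $X_s(0)\le s^{-\beta_*+\eta}=r^{1-O(\eta)}$, w.o.p. in $s$. If $s<t$, then $M$ is polynomial in $s$, so the bound holds at all sites. It persists until time $t$, because the largest gap never increases. The exceptional probability is smaller than every power of $r$, so the upper bound on the mean follows too.

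*Lower bound for $\alpha\ge1$.* By Lemma 8(a), with probability tending to one, $A_t(0)$ belongs to a deterministic set of at most $n=\min\{M,7D\}$ labels. All their gaps exceed $n^{-1/\alpha-\eta}$, except with probability $Cn^{-\alpha\eta}$. Since $(1-\beta_*)/\alpha=\beta_*$, we have $n^{-1/\alpha-\eta}=r^{1+O(\eta)}$.

*Lower bound for $\alpha\le1$.* Let $s=\min\{t,\lceil M^{2+\eta}\rceil\}$ and $\epsilon=s^{-1/2-\eta}=r^{1+O(\eta)}$. If $s<t$, then $X_t(0)=X_s(0)$ w.o.p., by (A.3). The law of $X_s(0)$ is the same for all $M>s$, so Lemma 3 applies with horizon $s$. Take $S=\{A_s(0)\}\cap J$. For all $x>0$, we obtain

$$P(X_t(0)\le x)\le C(x/\epsilon)^\alpha+\text{negligible in }s.\tag{B.2}$$

Choosing $x=\epsilon s^{-\eta}$ gives the lower bound in probability.

In both cases, the lower bound on the mean follows from the lower bound in probability. ∎

## Appendix C. Proof of Theorem 2

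Let $s=\lfloor M^{1/(1-\beta_*+2\eta)}\rfloor$. By Lemma 8(a) with horizon $s$, w.o.p. every label has size at most $D+1<M$ at time $s$. This gives the lower bound, because $1/(1-\beta_*)=\min\{2,1+1/\alpha\}$. For $\alpha\le1$, the upper bound is (A.3).

Let $\alpha>1$. At time $s\le M^{1+1/\alpha}$, w.o.p. all living gaps are at most $\epsilon=M^{-1/\alpha+C_2\eta}$, where $C_2$ depends only on $\alpha$. With probability tending to one, only $M^{O(\eta)}$ initial gaps lie in $[0,\epsilon]$.

By (R2), the expected number of pairs of these gaps at distance less than $\kappa$ is at most $CM^2\epsilon^{2\alpha-1}\kappa$. This tends to zero for $\kappa=\epsilon M^{-3\alpha C_2\eta}$, so we may assume that there is no such pair.

By (A.2), the size of the worst living label then has drift at most $-c\kappa$. That label dies or takes over within an expected time of $CM/\kappa$. Repeating this at most $M^{O(\eta)}$ times and using Markov's inequality gives $\tau_M\le M^{1+1/\alpha+O(\eta)}$ with probability tending to one. ∎

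## Appendix D. Proof of Theorem 3

### D.1. The exponent for $\alpha\le1$

We first show that no rank is more likely to win than the first. Let $j^*$ be the best label and $j$ the $k$th best, with $k>1$. Obtain $y$ from $g$ by raising $g_{j^*}$ to $g_j$, and obtain $g'$ by exchanging these two gaps.

If $j$ wins in system $g$, then it wins in system $y$, by Lemma 1 with $J=\{j^*\}$. It then wins in system $g'$, by Lemma 1 with $J=\{j\}$. In $g'$ it is the best label, and $g'$ has the same law as $g$. Thus the $k$th best label wins with probability at most $q_M$.

By Theorem 1, with probability tending to one the winner has gap at most $M^{-1+\eta}$, and hence rank at most $M^{1-\alpha+2\eta}$. It follows that $q_M\ge\frac12M^{\alpha-1-2\eta}$ for large $M$.

Conversely, the best gap is at most $M^{-1/\alpha+\eta}$, w.o.p. in $M$. Inequality (B.2) with $t=\infty$ gives $q_M\le M^{\alpha-1+O(\eta)}$.

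### D.2. The critical case $\alpha=1$

On $\mathbb Z$, let $P_x$ be the law of the process given $g_0=x$, and put $p_x(t)=P_x(N_0(t)>0)$. Lemma 1 gives $p_x(t)\le p_0(t)$. We claim that $p_0(t)\to0$. Suppose instead that its limit is $p>0$.

By (A.4), $\int p_x(t)\varphi(x)\,dx\le C/\sqrt t$. Choose a large constant $\Lambda$. Since $\nu(\Lambda/\sqrt t)\ge c\Lambda/\sqrt t$, for every large $t$ there is an $x\le\Lambda/\sqrt t$ with $p_x(t)\le p/4$.

Changing $g_0$ from $0$ to $x$ shifts the log-odds by $x$ in at most two contests per round. Let $\psi(u)=\log(1+e^u)$. For a contest in which label $0$ loses with log-odds $u$, the likelihood ratio has second moment

$$\exp\{\psi(u+2x)-2\psi(u+x)+\psi(u)\}\le e^{x^2/4}.$$

The likelihood ratio of the first $s$ rounds thus has second moment at most $e^{x^2s/2}$ under $P_0$.

Take $s=\lfloor\kappa t\rfloor$, with $\kappa>0$ a sufficiently small constant. The two laws of the history up to time $s$ are then within $p/4$ in total variation, so $p_x(s)\ge3p/4$. Label $0$ therefore dies during $(s,t]$ with $P_x$-probability at least $p/2$. By Cauchy–Schwarz,

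$$p_0(s)-p_0(t)\ge(p/2)^2e^{-\Lambda^2/2}$$

for all large $t$. The left side tends to zero, which is a contradiction. This proves the claim.

Finally, for any fixed $t$ and $\Lambda$ and all large $M$,

$$q_M\le M\nu(\Lambda/M)\,p_0(t)+P\big(\min_jg_j>\Lambda/M\big)\le C\Lambda p_0(t)+e^{-c\Lambda}.$$

Letting $M$, then $t$, then $\Lambda$ tend to infinity gives $q_M\to0$.

### D.3. The case $\alpha>1$

Since $(1-\beta_*)/\alpha=\beta_*<1/2$, we can fix $\xi>1/\alpha$ and $\eta>0$ with $\xi(1-\beta_*+\eta)<1/2$. Put $\delta=M^{-1/\alpha}$. Let $y$ be an i.i.d. gap vector, and obtain $g$ by replacing $y_0$ with some $x\le\delta$.

Writing $|j|$ for the distance to $0$ on the ring, define

$$\mathcal E=\big\{y_j\ge\max\{2\delta,\ c_0(1+|j|)^{-\xi}\}\text{ for all }j\big\}.$$

We have $M\delta^\alpha=1$ and $\xi\alpha>1$. For a small $c_0>0$ and large $M$, independence therefore gives $P(\mathcal E)\ge c$.

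On $\mathcal E$, label $0$ is the best in system $g$, and Lemma 1 gives $X^g\le X^y$ everywhere. The gap bound in Lemma 8(a) thus transfers to system $g$. So do the displacement bounds, which used only the gap bound and the walks $\omega^\pm$.

Consequently, on $\mathcal E$ and outside an event negligible in $t$, the right neighbor of label $0$ satisfies $|j|\le7D$ at all times up to $t$. This is trivial if $M<7D$. By (A.2), until time $t$ the drift of $N_0$ is then at least $cD^{-\xi}$, as long as label $0$ is alive and has not taken over.

If label $0$ dies exactly at time $t$, the martingale part of $N_0(t)$ must therefore be at most $-ctD^{-\xi}\le-t^{1/2+c'}$, for some $c'>0$ and large $t$. By Azuma's inequality this has negligible probability. Summing over $t$, uniformly in $M$ and $x$,

$$P(\mathcal E,\ \text{label }0\text{ dies after time }t_0)=O(t_0^{-2}).$$

On the other hand, given gaps in $\mathcal E$, the size $N_0$ is a submartingale with $N_0(0)=1$ and $N_0(t_0)\le t_0+1$. Hence

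$$P(\mathcal E,\ N_0(t_0)>0)\ge c/(t_0+1).$$

For a large fixed $t_0$, the last two displays give $P(\mathcal E,\ \text{label }0\text{ wins})\ge c''>0$. Integrating over $x\le\delta$ and summing over the position of the best label yields $q_M\ge c''M\nu(\delta)$, which is bounded away from zero. ∎

## Appendix E. Proof of Proposition 1

All initial gaps exceed $M^{-1/\alpha-\eta}$ with probability tending to one. As $\eta$ is arbitrary, it remains to prove the bound $M^{-1-2\eta}$.

Let $\epsilon=M^{-1-\eta}$, $t=\lceil M^{1+\eta}\rceil$ and $J=\{j:g_j\le\epsilon\}$. Consider a modified run of global selection that uses gap zero for every label in $J$. By Hoeffding's lemma, each multinomial draw contributes at most $\epsilon^2/8$ to the relative entropy between the two histories. The total is $O(Mt\epsilon^2)\to0$. By Pinsker's inequality, it suffices to study the modified run.

Condition on which sites hold labels from $J$ at each round. Each such site chooses its parent independently and uniformly among the corresponding sites of the preceding round. Two ancestral lines in this class thus merge with probability at least $1/M$ per round. Except with probability $M^2(1-1/M)^t\to0$, at most one label from $J$ is alive at time $t$.

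Given $J$, the modified history is independent of the true gaps in $J$. The true gap of this label therefore has law $\nu_\epsilon$, and it exceeds $\epsilon M^{-\eta}$ with probability tending to one. All other living gaps exceed $\epsilon$, and the winner is among the living labels. ∎
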